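\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsthm}
\usepackage{listings}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\mypara}[1]{\vspace{1ex}\noindent\textit{\textbf{#1}}}
\DeclareMathOperator{\lca}{lca}

\begin{document}

\title{Proofs of Minimum Tree Size by Eliminating Congruence Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Solvers based on congruence closure justify their answers with proof
certificates, and small certificates are cheaper to check. Flatt, Coward,
Willsey, Tatlock, and Panchekha showed that a certificate of minimum
\emph{tree size} can be extracted in polynomial time from a c-graph, a graph
of given equalities and congruences. They state an $O(n^5)$ bound for $n$
vertices. We give a simpler proof of their theorem. The congruence edge that
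is cheapest to justify without other congruences can be replaced by an
ordinary weighted edge, and this changes no optimum. Repeating the step leaves
a shortest path problem. The selection rule is that of Dijkstra and Knuth, but
the proof needs neither their invariant on settled and tentative values nor a
fixed point or depth bound. With unit-cost arithmetic, the algorithm takes
$O(n^4)$ time on c-graphs with $O(n^2)$ edges, and $O(n^3)$ time when only
$O(n)$ of those edges are congruences.
\end{abstract}

\section{Introduction}
\label{sec:intro}

SMT solvers and equality saturation engines use congruence
closure~\cite{nelson-oppen,dst} to decide which equalities follow from a given
set. A client that does not trust the solver can ask for a \emph{proof
certificate} and replay it. Replay takes time for every step, so the client
would like a small certificate.

Minimizing the number of distinct equalities in a certificate is
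NP-hard~\cite{np}. Flatt et al.~\cite{flatt} therefore count each use of an
equality separately, and call the total the \emph{tree size}. Their main
result is that tree size can be minimized exactly over the proofs stored in a
\emph{c-graph}. For a c-graph with $n$ vertices, edges $E$, and congruence
edges $C \subseteq E$, they bound the running time of their algorithm,
TreeOpt, by $O(|C|^2|E|)$. They report this as $O(n^5)$ when there may be $n^2$
congruence edges, and as $O(n^3)$ when there are $O(n)$.

The difficulty is circularity. The cost of a congruence edge is the size of
another proof, which may use further congruence edges. TreeOpt handles this by
revising all the costs until they converge.

In this paper, we instead remove the congruence edges one at a time. Every
proof that uses a congruence contains an innermost one, which is justified by
an ordinary path. No congruence can therefore cost less than the shortest such
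path. The edge justified by that path has a known cost and can be made an
ordinary edge. What remains is an instance of the same problem with one
congruence edge fewer.

This reduction is the whole optimality argument. Together with a table of
distances, it gives all three bounds above in the same unit-cost model, with
$O(n^4)$ in place of $O(n^5)$. The bounds in terms of $n$ assume $O(n^2)$
edges.

We first review earlier work (Section~\ref{sec:background}) and define the
problem (Section~\ref{sec:cgraphs}). We then prove the theorem
(Section~\ref{sec:optimal}). Independently of that proof, we use elimination
to compute the size estimates needed by the greedy heuristic of~\cite{flatt},
given the order in which congruence closure merged terms
(Section~\ref{sec:estimates}). Finally, we compare our argument with the
earlier ones (Section~\ref{sec:comparison}).

\section{Background and Related Work}
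\label{sec:background}

The congruence rule derives $f(a)=f(b)$ from $a=b$. Combined with
transitivity, it often proves one fact in several ways. For example, take the
equalities
\[
a=b, \qquad f(a)=c, \qquad c=f(b).
\]
We can rewrite $g(f(a))$ into $g(f(b))$ in two steps by way of $g(c)$, or in
one step using $a=b$.

\mypara{Congruence Proofs}
Nieuwenhuis and Oliveras~\cite{no} produce certificates from a forest with one
edge for each merge of two equivalence classes. A forest offers no choice of
proof. Fellner~\cite{fellner} searches congruence graphs for short
explanations with a variant of Dijkstra's algorithm, without a guarantee of
optimality. Flatt et al.~\cite{flatt} introduced c-graphs, TreeOpt, and a
faster greedy heuristic. Andreotti, Barbosa, and Flatt~\cite{cvc5} describe an
adaptation of that work to cvc5.

\mypara{Cheapest Derivations}
Knuth~\cite{knuth} extended Dijkstra's algorithm~\cite{dijkstra} from paths to
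derivations in a grammar. Gallo et al.~\cite{gallo} give a version for
hypergraphs, which Alrabbaa et al.~\cite{dl1,dl2} use to find smallest
tree-shaped proofs in description logics. These methods also apply to
c-graphs, and so give a second proof that tree size can be minimized in
polynomial time.

The idea of committing to the cheapest candidate belongs to this line of work.
Our contribution is to cast it as a reduction from one c-graph to another,
which shortens the proof. We use none of these general theorems.

\section{C-graphs and Tree Size}
\label{sec:cgraphs}

We work in the model of~\cite{flatt}, with its optional edge weights. Vertices
stand for terms, but their structure plays no part in the argument.

\begin{definition}
A \textbf{c-graph} is a finite undirected graph $G=(V,E)$, possibly with
parallel edges, with a set $C\subseteq E$ of \textbf{congruence edges}. Each
$e\in C$ has a \textbf{premise} $j(e)$, an equality between two vertices.
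Every other edge is \textbf{plain} and has a nonnegative weight.
\end{definition}

Plain edges represent the given equalities, and in the standard problem they
all have weight $1$. Our example has three plain edges and two congruence
edges. The edge $e_1$ joins $f(a)$ to $f(b)$ and has premise $a=b$. The edge
$e_2$ joins $g(f(a))$ to $g(f(b))$ and has premise $f(a)=f(b)$.

\begin{definition}
A \textbf{proof} of $x=y$ is a path between $x$ and $y$ together with, for
each occurrence of a congruence edge $e$ on the path, a proof of $j(e)$,
called its \textbf{subproof}. The nesting must be finite. The \textbf{tree
size} of a proof, or just its size, is the total weight of the plain edges on
its path plus the sizes of its subproofs.
\end{definition}

A proof is \emph{non-circular} if no edge occurs inside a subproof attached to
that same edge. In~\cite{flatt}, a congruence edge is \emph{valid} if, once it
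is deleted, a path of valid edges still joins the two sides of its premise.
Plain edges are always valid. Unfolding this recursion gives exactly the
non-circular proofs, so the edges used by a non-circular proof form a c-graph
in which all edges are valid.

\begin{definition}[The Minimum Tree Size Problem]
Given a c-graph in which $s=t$ has a proof, find a non-circular proof of $s=t$
that is no larger than any proof of $s=t$, along with the set of edges it
uses.
\end{definition}

That edge set is the sub-c-graph requested in~\cite[Def.~8]{flatt}. Repeated
parts of the output proof are shared through pointers. We write $n=|V|$ and
ignore isolated vertices when counting the cost of a graph search. As
in~\cite{flatt}, an arithmetic operation on sizes counts as one step.

\section{Optimal Tree Size}
\label{sec:optimal}

Call a path \emph{plain} if all its edges are plain. Let $d(x,y)$ be the least
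weight of a plain path between $x$ and $y$, or $\infty$ if there is none. The
\emph{price} of a congruence edge with premise $x=y$ is $d(x,y)$.

\subsection{Eliminating One Edge}

A price may overstate the true cost of an edge, since it ignores other
congruences. The lowest price, however, is exact.

\begin{lemma}
\label{lem:eliminate}
Let $e$ be a congruence edge of $G$ with the lowest price, $\lambda$.
\begin{enumerate}
\item[(a)] Every proof of the premise of any congruence edge has size at least
$\lambda$.
\item[(b)] Suppose $\lambda<\infty$, and let $P$ be a shortest plain path
proving $j(e)$. Form $G'$ by making $e$ a plain edge of weight $\lambda$. Then
attaching $P$ to every occurrence of $e$ turns a smallest proof of $s=t$ in
$G'$ into a smallest proof of $s=t$ in $G$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Starting from the given proof, pass to a subproof for as long as there is
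one. This never increases the size, and it ends at a plain path that proves
some premise. That path has weight at least $\lambda$.

(b) Attaching $P$ turns a proof in $G'$ into a proof in $G$ of the same size.
Conversely, deleting the subproofs of the outermost occurrences of $e$ turns a
proof in $G$ into a proof in $G'$. Each deleted subproof is replaced by a
charge of $\lambda$, so by (a) the size does not increase.
\end{proof}

\subsection{Minimum Tree Size Algorithm}

Figure~\ref{fig:algorithm} applies the lemma for as long as it can. In our
example, $e_1$ has price $1$ and $e_2$ has price $2$. Making $e_1$ plain
lowers the price of $e_2$ to $1$, and making $e_2$ plain then gives the
one-step proof.

\begin{figure}
\begin{lstlisting}[numbers=left,xleftmargin=2em,
  basicstyle=\scriptsize\ttfamily]
def smallest_proof(s, t):
  while some congruence edge has finite price:
    e = a congruence edge of lowest price
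    P[e] = a shortest plain path proving j(e)
    make e plain, with its price as its weight
  return (a shortest plain path from s to t), P
\end{lstlisting}
\caption{Minimizing tree size by elimination. The returned path is read as a
proof in the original c-graph by attaching \texttt{P[e]}, recursively, to each
eliminated edge \texttt{e}.}
\label{fig:algorithm}
\end{figure}

\begin{theorem}
\label{thm:main}
The algorithm of Figure~\ref{fig:algorithm} solves the minimum tree size
problem. When the given plain edges have weight $1$, it runs in time
\begin{enumerate}
\item[(i)] $O(|C|^2|E|)$ if $C\ne\emptyset$;
\item[(ii)] $O(n^4)$ if $|E|=O(n^2)$;
\item[(iii)] $O(n^3)$ if $|E|=O(n^2)$ and $|C|=O(n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Correctness.} The loop runs at most $|C|$ times. When it stops, any
remaining congruence edge has infinite price, so by
Lemma~\ref{lem:eliminate}(a) its premise has no proof. Every proof is then a
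plain path, and a shortest one is optimal. Lemma~\ref{lem:eliminate}(b)
carries optimality back through the eliminations. The result is non-circular
because \texttt{P[e]} uses only edges that were plain before $e$ was.

\emph{Running time.} Only distances among $s$, $t$, the endpoints of
congruence edges, and the vertices in premises are needed. There are
$k\le\min(n,4|C|+2)$ such vertices. Tabulate their distances with $k$
breadth-first searches. A shortest path uses a new edge at most once, so when
the edge $e=uv$ becomes plain with weight $\lambda$, the new table is given by
the standard update
\begin{align*}
d'(x,y)=\min\{\,d(x,y),\ &d(x,u)+\lambda+d(v,y),\\
                         &d(x,v)+\lambda+d(u,y)\,\}.
\end{align*}
Each finite entry also stores a path, initially one from a search tree. When
an entry decreases, its new path is a constant-size record that points to $e$
and two older paths.\footnote{The stored paths remain simple. If the two older
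paths met, skipping the loop would avoid $e$, and the entry would not have
decreased.} Visiting each record at most once at the end collects the edges of
the output.

A round spends $O(|C|)$ time choosing $e$ and $O(k^2)$ time on the update. The
total is
\[
O\bigl(k|E|+|C|(|C|+k^2)\bigr).
\]
Bound (i) follows from $k=O(|C|)$ and $|C|\le|E|$. Bounds (ii) and (iii)
follow from $k\le n$.
\end{proof}

For arbitrary nonnegative weights, only the $k$ initial searches change.
Dijkstra's algorithm performs each in $O(n^2+|E|)$ time, so (ii) and (iii)
still hold. So does (i) if a shortest path search is charged $O(|E|)$, as it
is in~\cite{flatt}.

\section{Estimating Tree Sizes}
\label{sec:estimates}

The proof of the main theorem is now complete. Flatt et al.\ also give a
greedy heuristic, which makes a bounded number of shortest path searches using
estimated costs for the congruence edges. Most of its analysis concerns
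computing those estimates, and elimination shortens this part too.

The estimates come from the forest $F$ built by congruence closure. The
\emph{forest proof} of $x=y$ takes the simple path between $x$ and $y$ in $F$
and uses forest proofs for its premises. The estimate for a congruence edge is
the size of the forest proof of its premise.

Congruence closure adds an edge only after deriving its premise. The edges of
$F$ therefore come in a \emph{merge order}: an order in which the two sides of
each premise are joined by earlier edges. Simple paths in a forest are unique,
so we can eliminate edges in this order without comparing prices.

We use one standard result. After linear preprocessing of a rooted forest, the
lowest common ancestor $\lca(x,y)$ of two vertices in one tree can be found in
constant time~\cite{lca}.

\begin{theorem}
\label{thm:estimates}
Given a forest c-graph $F$ on $n$ vertices with its edges in merge order,
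$O(n\log n)$ preprocessing suffices to report the size of any forest proof in
constant time.
\end{theorem}

\begin{proof}
Root the trees of $F$. Start with no edges and insert them in merge order as
plain weighted edges. Maintain numbers $h(v)$, initially $0$, such that each
inserted edge has weight $h(\text{child})-h(\text{parent})$. If $x$ and $y$
are joined by inserted edges, the weight of the path between them telescopes
to
\begin{equation}
\label{eq:lca}
h(x)+h(y)-2h(\lca(x,y)).
\end{equation}
A plain edge keeps its weight. A congruence edge receives the value
of~\eqref{eq:lca} at its premise. By induction on the order, \eqref{eq:lca} is
the size of the forest proof of $x=y$.

Each new edge joins two components. Add a constant to $h$ throughout the
smaller one so that the new edge has the right difference, and move that
component's vertices to the list of the larger one. The differences across
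older edges are unchanged. A vertex moves only when its component at least
doubles, hence at most $\log_2 n$ times.
\end{proof}

All estimates thus take $O(n\log n+|C|)$ time, matching~\cite{flatt}.
Formula~\eqref{eq:lca} is taken from that paper, and moving the smaller
component is a classical device. Using the merge order, which their routine
does not require, removes their mutually recursive traversals and path
compression. We leave the heuristic's search and its experimental evaluation
as they are.

\section{Comparison with Earlier Proofs}
\label{sec:comparison}

\mypara{TreeOpt}
The argument in~\cite{flatt} rests on two facts. The first is an invariant:
after $i$ passes, the stored costs account for all proofs nested at most $i$
deep. The second is that some optimal proof is nested at most $|C|$ deep,
which is shown by cutting out repeated edges. Lemma~\ref{lem:eliminate}
replaces both. Each edge receives its weight once, so there is no convergence
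to prove.

The time analysis also assumes less. TreeOpt's bound charges $O(|E|)$ for
shortest paths with large edge weights, while Theorem~\ref{thm:main} searches
only an unweighted graph. Moreover, since $C\subseteq E$, the quantity
$|C|^2|E|$ is of order at least $n^6$ when $|C|=\Theta(n^2)$. The $O(n^5)$
bound therefore does not follow from that count alone. It does follow from
Theorem~\ref{thm:main}(ii).

\mypara{Knuth's Algorithm}
This route first translates the c-graph into a grammar, with a symbol for each
pair of vertices and rules for edges and transitivity. It then maintains
settled and tentative values for those symbols. The usual proof shows by
induction that each newly settled value is optimal, by finding where a
competing derivation first leaves the settled set.

Lemma~\ref{lem:eliminate}(a) is the analogue of just the first step of that
induction, when nothing is settled yet. It suffices here because an eliminated
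edge behaves exactly like a given equality, so every round is the first round
of a new instance. The translation and the invariant both disappear. The
longer route does have an advantage in speed on dense inputs: with Fibonacci
heaps~\cite{fib}, it takes $O(n^3)$ time whenever $|E|=O(n^2)$.

\section{Conclusion and Future Work}
\label{sec:conclusion}

Tree size can be minimized over a c-graph because the lowest-priced congruence
edge gains nothing from the others. This observation reduces the problem to
shortest paths, one edge at a time, and recovers the theorem of Flatt et al.\
with its stated time bounds.

We have not implemented the algorithm. Its distance table and path records may
be too large for big equality saturation runs. It would be useful to learn
whether computing prices on demand makes exact minimization competitive with
the greedy heuristic.

\end{document}
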